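# Certifying Dynamic Regret under Online Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under online label shift, a classifier can adapt from unlabeled data with dynamic regret $O(V_T^{1/3}T^{2/3})$, where $V_T$ is the variation of the class prior. The learner observes neither its losses nor $V_T$, so this bound does not tell it how well it has done. We ask whether it can find out, by reporting a number that exceeds its own dynamic regret with high probability. We determine the minimax size of such a *certificate* up to constants, in every dimension and for any number of classes. If it must be valid whenever $V_T\le\bar V$, its size is the minimax regret plus $\bar V^{1/5}T^{3/5}+\bar V^{2/3}T^{1/3}$ with one sample per round, and plus $\min\{\bar V^{1/5}T^{3/5},T^{3/4}\}$ with two. Without a prior bound on the drift, one sample therefore certifies nothing, while two certify the optimal rate exactly when $V_T\gtrsim T^{1/4}$. The exponent $2/3$ comes from a slowly drifting label process whose labels are exactly i.i.d. Finally, $H$ extra unlabeled samples, requested in random bursts, reduce the additive price to the optimal $T/\sqrt H$.

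## 1 Introduction

A deployed classifier often faces class frequencies that drift while the classes themselves stay the same. Wu et al. [2] formulated this as online label shift. Bai et al. [1] showed that a learner seeing only a few unlabeled samples per round can compete with a clairvoyant who picks the best model in every round. Their dynamic regret is $O(V_T^{1/3}T^{2/3}+\sqrt T)$. Baby et al. [3] proved a matching lower bound, and later work gave more adaptive or more efficient methods [4, 5].

These guarantees depend on quantities that the learner does not see. Bai et al. point out that $V_T$ cannot be computed from the data, and they use an ensemble to avoid needing it. This settles how to adapt, but an operator must also decide whether the adaptation is working or whether to intervene. This paper asks: *can a learner that never sees a label prove that its dynamic regret is small?*

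The existing bounds offer one answer. Assume $V_T\le\bar V$ and report a multiple of $\bar V^{1/3}T^{2/3}$. This report ignores the data, and it is vacuous when no $\bar V$ is known. We find the best possible report. For a well-conditioned confusion matrix, its size is $V_T^{1/3}T^{2/3}$ plus the following price, which must be paid even on a stationary stream.

| Assumed bound | From existing regret bounds | Optimal, one sample per round | Optimal, two samples per round |
|---|---|---|---|
| $1\le\bar V\le T^{4/7}$ | $\bar V^{1/3}T^{2/3}$ | $\bar V^{1/5}T^{3/5}$ | $\bar V^{1/5}T^{3/5}$ |
| $T^{4/7}\le\bar V\le T^{3/4}$ | $\bar V^{1/3}T^{2/3}$ | $\bar V^{2/3}T^{1/3}$ | $\bar V^{1/5}T^{3/5}$ |
| $T^{3/4}\le\bar V\le T$ | $\bar V^{1/3}T^{2/3}$ | $\bar V^{2/3}T^{1/3}$ | $T^{3/4}$ |
| none | $T$ | $T$ | $T^{3/4}$ |

A second sample per round changes the minimax regret only by a constant factor, yet it changes what can be certified by a power of $T$. Our upper bound comes from an auditor that can be attached to any learner, including those of [1]. We also show that extra samples are worth much more when requested at random. Spending $T$ of them in random bursts, instead of one in each round, lowers the price from $T^{3/4}$ to $\sqrt T$.

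**Technical Contribution.** The difficulty is to bound the *clairvoyant's* risk from below, since it is a non-smooth function of a hidden prior that may change in every round. First, we turn a run of gradient descent into an affine minorant that is valid for all priors at once. This reduces the problem to bounding a Euclidean distance, at no cost in the dimension or the number of classes. Second, we construct a coin that drifts by $\rho$ per round and has bias of order $\rho^{2/3}$ in most rounds, although its tosses are exactly fair and independent. Third, we match this construction with a statistic based on differences of neighboring samples. Appendix A separates these contributions from the ideas that we borrow.

## 2 Problem Formulation

**Problem Setup.** We use the setting of [1]. There are $K$ classes, a black-box classifier $f_0$, and a compact convex model set $\mathcal W\subset\mathbb R^d$ of diameter $\Gamma$. The class-wise risks $R^k(w)=\mathbb E[\ell(f(w,x),k)\mid y=k]$ are convex, with subgradients $\nabla R^k$ of norm at most $G$. In round $t=1,\dots,T$, where $T\ge3$, the learner commits to $w_t\in\mathcal W$. It then receives $n$ independent unlabeled samples from the current distribution, whose class prior is $\mu_t\in\Delta_K$.

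**Assumption 1.** The class-conditional distributions do not change, and $\mu_1,\dots,\mu_T$ are fixed in advance. The risks $R^k$ and the confusion matrix $C_{ij}=\mathbb P(f_0(x)=i\mid y=j)$ are known. The matrix $C$ is invertible, and every column of $C^{-1}$ has $\ell_1$ norm at most $\kappa$.

Knowing $R^k$ and $C$ is the large-offline-sample assumption of [1]. We always have $\kappa\ge1$, and one may take $\kappa=\sqrt K/\sigma_{\min}(C)$. Following [6], we encode a sample $x$ as $z=C^{-1}e_{f_0(x)}$. In round $t$, this vector satisfies $\mathbb Ez=\mu_t$ and $\|z\|_1\le\kappa$.

We normalize so that $G=\Gamma=1$, $0\in\mathcal W$ and $R^k(0)=0$. In general, all bounds are multiplied by $G\Gamma$. For $v\in\mathbb R^K$, write $R_v=\sum_kv_kR^k$ and $\nabla R_v=\sum_kv_k\nabla R^k$. Each of $|R_v(w)|$, $|R_v(w)-R_v(w')|$ and $\|\nabla R_v(w)\|$ is at most $\|v\|_1$. The clairvoyant's risk $\Phi(\mu)=\min_{w\in\mathcal W}R_\mu(w)\in[-1,0]$ is concave and 1-Lipschitz in $\ell_1$.

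**Performance Measure.** The dynamic regret and the variation are
$$\mathrm{Reg}=\sum_{t=1}^T\big(R_{\mu_t}(w_t)-\Phi(\mu_t)\big)\in[0,T],\qquad V_T=\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|_1 .$$
A *certifying learner* also outputs a number $U\ge0$ after round $T$. Fix $\delta\in(0,1/10]$ and $\bar V\in[1,2T]$. The certificate is *$\bar V$-honest* if
$$\mathbb P(\mathrm{Reg}\le U)\ge1-\delta\quad\text{for every sequence with }V_T\le\bar V.$$
The case $\bar V=2T$ assumes nothing about the drift. For $0\le V\le\bar V$, the *minimax certified regret* is
$$\mathfrak C_n(V,\bar V)=\sup_{\text{problems}}\ \inf_{\bar V\text{-honest learners}}\ \sup_{V_T\le V}\mathbb E\,U,$$
where the outer supremum runs over all problems satisfying Assumption 1 with the given $\kappa$. Constants hidden in $\lesssim$ depend only on $\delta$ and, in lower bounds, on $n$.

**Remark 1 (Regret vs. certified regret).** A regret bound must hold for the stream that occurred. A certificate must also cover every admissible stream that could have produced similar data. The price of certification comes from this difference.

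## 3 Proposed Approach

Define
$$F_1=\kappa^{4/5}\bar V^{1/5}T^{3/5}+\bar V^{2/3}T^{1/3},\qquad F_n=\min\big\{\kappa^{4/5}\bar V^{1/5}T^{3/5},\ \kappa T^{3/4}\big\}\quad(n\ge2).$$

**Theorem 1.** *For every fixed $n\ge1$,*
$$\mathfrak C_n(V,\bar V)\asymp\min\big\{T,\ (\kappa^2V)^{1/3}T^{2/3}+F_n\big\}.$$
*The upper bound is attained for all $V\le\bar V$ by one learner that does not know $V$.*

The upper bound is proved in Appendix B and the lower bound in Appendix C. We describe the two halves in turn.

### 3.1 Affine Minorants for the Clairvoyant's Risk

The learner's own risk has the unbiased estimate $R_z(w_t)$ of [1]. For the clairvoyant's risk we linearize. Let $A(w)\in\mathbb R^{(d+1)\times K}$ have $k$-th column
$$\big(R^k(w)-\langle\nabla R^k(w),w\rangle,\ \nabla R^k(w)\big),$$
and let $\psi(v)=\min_{u\in\mathcal W}\langle v,(1,u)\rangle$. The function $\psi$ is 2-Lipschitz in the Euclidean norm. Any average $A$ of matrices $A(w)$ has columns of norm at most $\sqrt5$. Together with the convexity of each $R^k$, this gives
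$$\|Av\|\le3\|v\|_1\quad(v\in\mathbb R^K),\qquad\psi(A\mu)\le\Phi(\mu)\quad(\mu\in\Delta_K).\tag{1}$$

To obtain a tight minorant from samples $z_1,\dots,z_M$, run
$$u_1=0,\qquad u_{l+1}=\Pi_{\mathcal W}\Big[u_l-\frac{\nabla R_{z_l}(u_l)}{\kappa\sqrt M}\Big],\qquad A=\frac1M\sum_{l=1}^MA(u_l).\tag{2}$$

**Lemma 1.** *If the $z_l$ are independent, then for every $\mu\in\Delta_K$,*
$$\mathbb E[\Phi(\mu)-\psi(A\mu)]\le2\kappa/\sqrt M+\max_l\|\mu-\mathbb Ez_l\|_1 .$$

The proof is in Appendix B.1. By (1), $\Phi(\mu)\ge\psi(c)-2\|A\mu-c\|$ for every vector $c$. It thus suffices to guess $A\mu$ and to bound the error of the guess from above.

### 3.2 Auditing an Arbitrary Learner

The auditor uses at most two samples per round, so let $n\in\{1,2\}$. Put $b_0=(\kappa T^{3/4}/\bar V)^{4/5}$. If $n=2$, let $b=\lceil b_0\rceil$. If $n=1$, let $b$ be the least even integer that is at least $b_0+(T/\bar V)^{1/3}$. If $3b>T$, output $U=T$. Otherwise set
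$$m=\Big\lfloor\frac T{3b}\Big\rfloor,\qquad\tau=\frac{6\kappa}{\sqrt b},\qquad J=\lfloor\tfrac12\log_2m\rfloor,\qquad\beta=\frac{18\bar V}{b^2}\,\mathbb 1\{n=1\},$$
and divide the first $3bm$ rounds into $m$ consecutive *cells* of $3b$ rounds.

**Algorithm 1 (Auditor).** For each $r\in\{0,1,2\}$ and $j\in\{0,\dots,J\}$, let $D=2^j$ and $\gamma_j=J-j+\ln(30/\delta)$, and perform the following steps.

1. *Split.* Within the cells, call the rounds congruent to $r$, $r+1$ and $r+2$ modulo 3 the test, fitting and centering rounds. Group the cells into consecutive *windows* of $D$ cells. If cells are left over, add the last $D$ cells as one more window. Each cell takes its $A_i$ and $c_i$ below from the first window containing it.

2. *Fit.* In each window, compute $A$ by (2) from one sample per fitting round. Set $A_i=A$ for its cells.

3. *Center.* In each cell of the window, average $Az$ over one sample per centering round. Take the orthonormal Haar transform of these $D$ vectors. Keep the scaling coefficient. At the level with $2^l$ detail coefficients, replace each coefficient $y$ by $y\,(1-2\tau\sqrt{l+1}/\|y\|)_+$. Invert the transform to obtain the centers $c_i$.

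4. *Test.* Let $\bar z_i$ be the mean of the $nb$ test samples in cell $i$. Split these samples into consecutive pairs $(z,z')$, so that for $n=2$ each pair comes from one round. Compute
$$Q_i=\|A_i\bar z_i-c_i\|^2-\frac1{(nb)^2}\sum_{\text{pairs}}\|A_i(z-z')\|^2,$$
$$\hat S=2\Big[\sum_iQ_i+\beta+\tau^2\big(7\sqrt{m\gamma_j}+\gamma_j\big)\Big],$$
$$L_{r,j}=b\sum_i\psi(c_i)-2b\sqrt{m\hat S_+}-(b-1)\bar V .$$

Finally, with $z_t$ the first sample of round $t$, output the projection onto $[0,T]$ of
$$\sum_{t=1}^TR_{z_t}(w_t)+\kappa\sqrt{2T\ln(2/\delta)}+3b-\sum_{r=0}^2\max_jL_{r,j}.$$

**Theorem 2.** *For every learner, the output $U$ of Algorithm 1 is $\bar V$-honest. For every sequence with $V_T\le\bar V$,*
$$\mathbb E(U-\mathrm{Reg})_+\lesssim(\kappa^2V_T)^{1/3}T^{2/3}+F_n .$$

The proof is in Appendix B.2. The algorithm makes $O(\log T)$ passes over the data. It needs only values and subgradients of the $R^k$, and projections and linear minimization over $\mathcal W$.

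**Remark 2 (The second sample).** The subtracted term in $Q_i$ estimates the sampling noise. With two samples from the same round, this estimate is unbiased. With one, it mistakes rapid drift for noise, and $\beta$ must cover the error. The next subsection shows that this loss is unavoidable.

### 3.3 Drift That Leaves No Trace

Consider labels $y_t\in\{\pm1\}$ that are independent given their means $\theta_t\in[-1,1]$.

**Lemma 2 (Hidden drift).** *Let $b\ge1$ be an integer and $a=1/(200b^2)$. There is a distribution of $\theta\in[-1,1]^b$ with the following properties.*

1. *The labels $(y_1,\dots,y_b)$ are exactly uniform on $\{\pm1\}^b$.*
2. *With probability at least $0.99$, $\theta\equiv a$ or $\theta\equiv-a$, and the two are equally likely.*
3. *The expected variation of $(0,\theta_1,\dots,\theta_b,0)$ is at most $3a$.*

Independent copies of this block drift by $\rho\asymp b^{-3}$ per round and have bias $a\asymp\rho^{2/3}$.

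To see where the exponent comes from, note that a common bias $\pm a$ gives each of about $b^2$ pairs of labels a correlation $a^2$. The correlation of one pair can be cancelled by forcing its two labels to disagree, with probability $a^2$. These rare spikes cost $O(a^2b^2)$ in variation. When $a\asymp b^{-2}$, this is no more than the bias itself costs. The proof in Appendix C.1 cancels all higher correlations in the same way.

**Theorem 3.** *For every $\kappa\ge1$ there is a two-class, one-dimensional problem on which every $\bar V$-honest learner satisfies both of the following.*

1. *$\mathbb EU\gtrsim\min\{T,F_n\}$ on the stationary stream $\mu_t\equiv(\frac12,\frac12)$.*
2. *For every $V\le\bar V$, $\mathbb EU\gtrsim\min\{T,(\kappa^2V)^{1/3}T^{2/3}\}$ on some stream with $V_T\le V$.*

**Remark 3 (Labels do not remove the price).** For $\kappa=1$, every sample in this problem equals its label. The obstacle is therefore the drift, and it persists under full supervision.

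### 3.4 Cheaper Certificates by Random Audits

Now let $n=1$ and $\bar V=2T$, so that no useful certificate exists. Suppose that, after $w_t$ is fixed, the auditor may adaptively request more unlabeled samples from round $t$. The expected total number of requests must be at most $H$ on every sequence, where $1\le H\le T$.

**Theorem 4.** *For every learner there is a $2T$-honest certificate with*
$$\mathbb EU\le32\,\mathbb E\,\mathrm{Reg}+O(\kappa T/\sqrt H)$$
*on every sequence. Conversely, on the problem of Theorem 3, every $2T$-honest procedure has $\mathbb EU\gtrsim\min\{T,\kappa T/\sqrt H\}$ on the stationary stream.*

The proof is in Appendix D. The auditor mixes many small requests, which detect occasional large errors, with a few large requests, which detect persistent small ones. When $V\ge\kappa/\sqrt T$, about $(\kappa T/V)^{2/3}$ extra samples suffice to certify the minimax regret.

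## 4 Conclusion

We determined how small a dynamic regret can be certified under online label shift, sharply in the horizon, the true drift, the assumed drift and the conditioning of the confusion matrix. The answer depends on the sampling scheme in a way that the regret itself does not.

The results are theoretical, and we report no experiments. They treat the offline quantities as known and the priors as fixed in advance, and we have not optimized the dependence on $n$ or $\delta$. The lower bounds use a risk $\Phi$ with a kink, so smoother problems may admit smaller certificates.

## Appendix A. Related Work and Discussion

**Regret bounds and certificates.** The rate $V^{1/3}T^{2/3}$ goes back to [7]. The works [1–5] bound the regret but do not report a data-dependent confidence bound on it. Risk monitoring [9] bounds the deployed model's own risk, which is the easy half of our problem. Certificates of suboptimality are known for reinforcement learning in a fixed environment [10] and for a single convex objective [11, 12]. Lemma 1 adapts the aggregated linearizations of [11, 12], keeping one for each class so that the minorant remains valid when the prior moves. We know of no earlier minimax rates for certifying dynamic regret.

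**Honest confidence sets.** This is the closest statistical literature. Estimating the error of a pilot estimate on held-out data is the method of [15]. The scale $T^{3/4}$ corresponds to Li's limit for confidence balls [13], and $\bar V^{1/5}T^{3/5}$ to Ingster's testing rate at smoothness one [16]. Our random-sign priors are those of [16]. Baraud [14] showed that an unknown noise variance obstructs such confidence sets.

For binary responses, Barber [17] proved that distribution-free inference fails without repeated observations. Lee and Barber [18] showed that repetitions restore it, at a rate corresponding to our $T^{3/4}$; see also [19]. The last row of our table is the counterpart of these results for regret.

Those results do not cover the range between no assumption and a tight one. To our knowledge, Lemma 2, the term $\bar V^{2/3}T^{1/3}$ and the transition at $\bar V=T^{4/7}$ are new. So is the dimension-free passage to the regret of non-smooth convex models.

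**Other tools.** The noise estimate in Algorithm 1 is difference-based, as in [20], and the centering step is wavelet shrinkage [21]. The multiscale schedule in Theorem 4 follows Levin's work-investment idea, in the form used in [22].

## Appendix B. Omitted Proofs for Sections 3.1 and 3.2

### B.1 Proof of Lemma 1

Since $R_\mu(u_l)\ge\Phi(\mu)$, the definition of $A$ gives
$$\Phi(\mu)-\psi(A\mu)\le\max_{u\in\mathcal W}\frac1M\sum_l\langle\nabla R_\mu(u_l),u_l-u\rangle .$$
Write $\mu=z_l+(\mathbb Ez_l-z_l)+(\mu-\mathbb Ez_l)$ and bound the three parts separately.

For the first part, the usual gradient descent inequality with step $\eta=1/(\kappa\sqrt M)$ gives, for every $u\in\mathcal W$,
$$\sum_l\langle\nabla R_{z_l}(u_l),u_l-u\rangle\le\frac1{2\eta}+\frac{\eta\kappa^2M}2=\kappa\sqrt M.\tag{3}$$
For the second part, the vectors $g_l=\nabla R_{\mathbb Ez_l-z_l}(u_l)$ are martingale differences with $\mathbb E\|g_l\|^2\le\kappa^2$. Hence $\mathbb E\sum_l\langle g_l,u_l\rangle=0$ and $\mathbb E\|\sum_lg_l\|\le\kappa\sqrt M$. The third part contributes at most $\max_l\|\mu-\mathbb Ez_l\|_1$ to the average. ∎

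### B.2 Proof of Theorem 2

If $3b>T$, then $U=T$ is honest and $F_n\gtrsim b\bar V\gtrsim T$. Assume therefore that $3b\le T$.

Fix $r$ and $j$. Write $V(I)$ for the variation of the priors within a cell or window $I$. Let $\nu_i$ and $\nu_i'$ be the average priors over the test rounds and the centering rounds of cell $i$. Let $O_r$ be the sum of $\Phi(\mu_t)$ over all test rounds.

For a test round $t$ of cell $i$, we have $\|\mu_t-\nu_i\|_1\le\frac{b-1}bV(i)$. Since $\Phi$ is Lipschitz and concave,
$$b\sum_i\Phi(\nu_i)-(b-1)V_T\le O_r\le b\sum_i\Phi(\nu_i).\tag{4}$$

Put $v_i=A_i\nu_i-c_i$ and $S=\sum_i\|v_i\|^2$. These depend only on the fitting and centering samples. The Cauchy–Schwarz inequality gives
$$\sum_i|\psi(A_i\nu_i)-\psi(c_i)|\le2\sqrt{mS}.\tag{5}$$

**Analysis of the test statistic.** Condition on the fitting and centering samples. Let $\xi_i=A_i(\bar z_i-\nu_i)$, and let $B_i$ be the subtracted term in $Q_i$. By (1), $0\le B_i\le\tau^2/2$. Also, $\xi_i$ is an average of $nb$ independent centered vectors of norm at most $6\kappa$. Lemma 3(a) therefore gives
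$$\mathbb P(\|\xi_i\|\ge s)\le2e^{-s^2/2\tau^2},\qquad\text{and so}\qquad\mathbb E\|\xi_i\|^4\le16\tau^4.$$
By independence,
$$\mathbb EB_i=\mathbb E\|\xi_i\|^2+\beta_i,\qquad\beta_i=\frac1{(nb)^2}\sum_{\text{pairs}}\|A_i(\mathbb Ez-\mathbb Ez')\|^2 .$$
For $n=2$, every $\beta_i$ is zero. For $n=1$, the pairs span disjoint time intervals, and $\|A_i(\mu-\mu')\|^2\le18\|\mu-\mu'\|_1$. In both cases $\sum_i\beta_i\le\beta$. Expanding the square,
$$\sum_iQ_i=S-\sum_i\beta_i+\underbrace{2\sum_i\langle v_i,\xi_i\rangle}_{\text{term (a)}}+\underbrace{\sum_i\big(\|\xi_i\|^2-\mathbb E\|\xi_i\|^2\big)}_{\text{term (b)}}-\underbrace{\sum_i(B_i-\mathbb EB_i)}_{\text{term (c)}}.\tag{6}$$

**Analysis of honesty.** Each of the following bounds fails with probability at most $e^{-\gamma_j}$.

- Term (a) is a sum of independent centered variables whose squared ranges total at most $4\tau^2S$. By Hoeffding's inequality, it is at least $-\sqrt{2\tau^2S\gamma_j}\ge-S/2-\tau^2\gamma_j$.
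- By Lemma 3(b), term (b) is at least $-\tau^2\sqrt{32m\gamma_j}$.
- By Hoeffding's inequality, term (c) is at most $\tau^2\sqrt{m\gamma_j/8}$.

When all three hold, (6) gives $S\le\hat S$. Then (1), (4) and (5) give $L_{r,j}\le O_r$. The total failure probability over all $r$ and $j$ is at most $9\sum_je^{-\gamma_j}\le\delta/2$.

Fewer than $3b$ rounds lie outside the cells, and $\Phi\ge-1$. Thus, with probability at least $1-\delta/2$,
$$\sum_t\Phi(\mu_t)\ge\sum_r\max_jL_{r,j}-3b.$$
Moreover, $R_{z_t}(w_t)\in[-\kappa,\kappa]$ has conditional mean $R_{\mu_t}(w_t)$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
$$\sum_tR_{\mu_t}(w_t)\le\sum_tR_{z_t}(w_t)+\kappa\sqrt{2T\ln(2/\delta)}.$$
Together these prove honesty. Projection onto $[0,T]$ preserves it, because $\mathrm{Reg}\in[0,T]$.

**Analysis of tightness.** Write $V=V_T$. By (4) and (5),
$$O_r-L_{r,j}\le b\sum_i\big[\Phi(\nu_i)-\psi(A_i\nu_i)\big]+2b\sqrt{mS}+2b\sqrt{m\hat S_+}+(b-1)\bar V,\tag{7}$$
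and every term on the right is nonnegative. There are at most $2m/D$ windows, and their variations sum to at most $2V$. Lemma 1 therefore gives
$$\mathbb E\sum_i\big[\Phi(\nu_i)-\psi(A_i\nu_i)\big]\le\frac{2\kappa m}{\sqrt{bD}}+2DV.\tag{8}$$

Next we bound $S$. Fix a window $I$ and condition on its matrix $A$. Step 3 observes the vectors $A\nu_i'$ plus noise. By Lemma 3(a), this noise satisfies the hypothesis of Lemma 4. The difference $\nu'_{i+1}-\nu'_i$ is an average of differences $\mu_{t+3b}-\mu_t$, so the sequence $A\nu_i'$ has variation at most $3V(I)$. Lemma 4 then bounds the expected squared error in this window by $O(\tau^2+\tau\sqrt D\,V(I))$.

Matching each test round with the centering round of the same triple shows that $\|\nu_i-\nu_i'\|_1\le\min\{2,V(i)/b\}$. Hence
$$\sum_i\|A_i(\nu_i-\nu_i')\|^2\le18V/b\lesssim\tau V.$$
Combining the two errors,
$$\mathbb ES\lesssim\tau^2m/D+\tau\sqrt D\,V.\tag{9}$$

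Terms (a), (b) and (c) have conditional variances at most $\tau^2S$, $16m\tau^4$ and $m\tau^4$. Also, $\gamma_j\ge1$ and $\sqrt m\,\gamma_j\lesssim\sqrt m\,2^{J-j}\le m/D$. So (6) yields
$$\mathbb E\hat S_+\lesssim\mathbb ES+\tau^2m/D+\beta.\tag{10}$$

Put $h=bD$. We have $bm\tau/\sqrt D\le2\kappa T/\sqrt h$ and
$$b\sqrt{m\tau\sqrt D\,V}=\sqrt{(bm\tau/\sqrt D)(hV)}\le2\kappa T/\sqrt h+hV.$$
Inserting (8)–(10) into (7) and using Jensen's inequality,
$$\mathbb E(O_r-L_{r,j})_+\lesssim\frac{\kappa T}{\sqrt h}+hV+(b-1)\bar V+\mathbb 1\{n=1\}\sqrt{T\bar V/b}.$$

**Overall bound.** As $j$ varies, $h$ doubles from $b$ up to order $\sqrt{Tb}$. Choose the value closest to $(\kappa T/V)^{2/3}$. At the lower end of the range, $hV\le V+(b-1)\bar V$ and $V\lesssim V^{1/3}T^{2/3}$. At the upper end, $\kappa T/\sqrt h\lesssim\kappa T^{3/4}b^{-1/4}$.

The estimate of the learner's own risk contributes $O(\kappa\sqrt T)$, and the leftover rounds contribute at most $3b$. Both are $O(\kappa T^{3/4}b^{-1/4}+(b-1)\bar V)$. Therefore
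$$\mathbb E(U-\mathrm{Reg})_+\lesssim(\kappa^2V)^{1/3}T^{2/3}+\kappa T^{3/4}b^{-1/4}+(b-1)\bar V+\mathbb 1\{n=1\}\sqrt{T\bar V/b}.$$
Since $\kappa T^{3/4}=b_0^{5/4}\bar V$ and $b_0\bar V=\kappa^{4/5}\bar V^{1/5}T^{3/5}$, our choice of $b$ makes the last three terms $O(F_n)$. ∎

### B.3 Proof of the Upper Bound in Theorem 1

Run the algorithm of Lemma 5 on the vectors $g_t=\nabla R_{z_t}(w_t)$, and attach Algorithm 1. We bound the regret by the blocking argument of [1, 7].

Cut time into blocks of $h$ rounds. Throughout each block, let $u_t$ minimize the risk of the block's first round. The path length of this sequence is at most $T/h$, and $\sum_t(R_{\mu_t}(u_t)-\Phi(\mu_t))\le2hV_T$. Convexity of $R_{\mu_t}$ and unbiasedness of $g_t$ give
$$\mathbb E\,\mathrm{Reg}\lesssim\kappa\sqrt T+\kappa T/\sqrt h+hV_T.$$
Optimizing $h$ gives $\mathbb E\,\mathrm{Reg}\lesssim\kappa\sqrt T+(\kappa^2V_T)^{1/3}T^{2/3}$. Considering the cases $\kappa\le\sqrt T$ and $\kappa>\sqrt T$ shows that
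$$\min\{T,\kappa\sqrt T\}\le F_n.\tag{11}$$
Theorem 2 and $U\le T$ complete the proof. ∎

## Appendix C. Omitted Proofs for Section 3.3

### C.1 Proof of Lemma 2

Choose a set $E\subseteq[b]$ of even size with probability $a^{|E|}/Z$, where $Z=\sum_{|E|\text{ even}}a^{|E|}$.

- If $E=\emptyset$, let $\theta\equiv\pm a$ with a uniform sign.
- Otherwise, let $\theta$ vanish off $E$. On $E$, let it be uniform among the sign vectors with product $-1$.

Write $y_E=\prod_{t\in E}y_t$. Relative to the uniform distribution, the labels have density
$$\tfrac12\prod_t(1+ay_t)+\tfrac12\prod_t(1-ay_t)=\sum_{|E'|\text{ even}}a^{|E'|}y_{E'}$$
in the first case, and $1-y_E$ in the second. Their overall density is therefore
$$\frac1Z\Big[1+\sum_{E\ne\emptyset,\ |E|\text{ even}}a^{|E|}\big(y_E+1-y_E\big)\Big]=1 .$$
This proves the first claim. The second follows from $Z\le\cosh(ab)\le1/0.99$.

For the third, the variation is $2a$ if $E=\emptyset$ and at most $2|E|$ otherwise. Moreover,
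$$\mathbb E|E|\le ab\sinh(ab)\le2a^2b^2=a/100.\qquad∎$$

### C.2 Proof of Theorem 3

Take $x,y\in\{\pm1\}$ with $\mathbb E[x\mid y]=y/\kappa$, and let $f_0(x)=x$. Both columns of $C^{-1}$ have $\ell_1$ norm $\kappa$. Take $\mathcal W=[-\frac12,\frac12]$, the predictor $f(w,x)=w$ and the hinge loss, which equals $1-yw$ here.

With $\theta_t=\mathbb Ey_t$, round $t$ has regret $|\theta_t|/2-\theta_tw_t\in[0,|\theta_t|]$, and $V_T=\sum_t|\theta_t-\theta_{t-1}|$. Let $\mathbb P_0$ denote the law of the data when $\theta\equiv0$.

**A common reduction.** For an integer $b\le T$, form $q=\lfloor T/b\rfloor$ blocks of $b$ rounds, and put $\theta=0$ on the remaining rounds. Let a prior $\pi$ on $\theta$ treat the blocks independently. Suppose that each block is *plain* with probability at least $0.99$, meaning that $\theta\equiv\pm a$ on it with a uniform sign. Suppose also that
$$nba^2/\kappa^2\le1/200,\qquad\pi(V_T>\bar V)\le1/20.\tag{12}$$

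Condition on a block being plain. For either sign, the law of its samples has $\chi^2$ divergence $(1+a^2/\kappa^2)^{nb}-1\le e^{1/200}-1$ from the uniform law. The two laws are thus within total variation $0.08$ of each other. It follows that $\mathbb E[\theta_tw_t]\le0.04a$, so each round of the block has expected regret at least $0.46a$.

The regret on plain blocks lies in $[0,aqb]$ and has mean at least $0.45aqb$. It is therefore at least $aqb/8\ge aT/16$ with probability at least $1/3$. Honesty and (12) give
$$\mathbb P_\pi(U\ge aT/16)\ge\tfrac13-\tfrac1{10}-\tfrac1{20}=\tfrac{11}{60}.\tag{13}$$
If the law of the data under $\pi$ is also within total variation $1/20$ of $\mathbb P_0$, then
$$\mathbb E_0U\ge aT/120.\tag{14}$$

**Analysis for $F_2$.** Make all blocks plain, with $b=\min\{T,\lceil b_0\rceil\}$ and
$$a=\tfrac1{15}\min\big\{1,\ \kappa n^{-1/2}(Tb)^{-1/4},\ \bar Vb/T\big\}.$$
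Then $V_T\le2aq\le\bar V$, and $\zeta:=nba^2/\kappa^2\le\sqrt{b/T}/225$. So (12) holds.

The samples of one block have density $\sum_{|E|\text{ even}}(a/\kappa)^{|E|}x_E$. By Parseval's identity, its second moment under $\mathbb P_0$ is at most $\cosh\zeta\le e^{\zeta^2/2}$. The $\chi^2$ divergence of the whole data from $\mathbb P_0$ is hence at most $e^{q\zeta^2/2}-1<10^{-4}$. By (14),
$$\mathbb E_0U\gtrsim\min\{T,\ \kappa T^{3/4}b^{-1/4},\ b\bar V\}.$$
Using $\kappa T^{3/4}=b_0^{5/4}\bar V$, we evaluate the right side in three cases.

- If $b_0\le1$, it equals $\min\{T,\kappa T^{3/4}\}$.
- If $1<b_0\le T$, it is of order $\min\{T,b_0\bar V\}$.
- If $b_0>T$, it equals $T$.

In each case it is $\gtrsim\min\{T,F_2\}$. This holds for every $n\ge1$.

**Analysis for $F_1$.** Let $n=1$. Draw each block from Lemma 2, with $b=\lceil(2T/\bar V)^{1/3}\rceil\le T$. Then $\mathbb E_\pi V_T\le3aT/b\le3\bar V/400$, so (12) holds by Markov's inequality. The labels, and hence the samples, have exactly the same law as when $\theta\equiv0$. By (14),
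$$\mathbb E_0U\gtrsim T/b^2\gtrsim\bar V^{2/3}T^{1/3}.$$
The other term of $F_1$ is $b_0\bar V$. It equals $F_2$ if $b_0\ge1$, and otherwise it is at most $\bar V\lesssim\bar V^{2/3}T^{1/3}$. This proves the first claim.

**Analysis for the regret term.** If $V=0$ or $(\kappa T/V)^{2/3}>T$, then $(\kappa^2V)^{1/3}T^{2/3}\le\kappa\sqrt T$. The second claim then follows from the first and (11).

Otherwise, make all blocks plain, with
$$b=\lceil(\kappa T/V)^{2/3}\rceil,\qquad a=\tfrac1{15}\min\{1,\ \kappa/\sqrt{nb},\ Vb/T\}.$$
Now $V_T\le V$ surely, and (12) holds. By (13), some sequence in the support of $\pi$ has
$$\mathbb EU\gtrsim aT\gtrsim\min\{T,(\kappa^2V)^{1/3}T^{2/3}\}.$$
This proves Theorem 3, and with it the lower bound in Theorem 1. ∎

## Appendix D. Omitted Proofs for Section 3.4

**The auditor.** Let $\lambda=c\kappa/\sqrt H$ for a large absolute constant $c\ge2$. If $\lambda>1$, output $T$. Otherwise, consider the levels $j\ge0$ with $a_j:=2^j\lambda\le1$.

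In each round, choose level $j$ with probability $2^j/T$, and no level with the remaining probability. These probabilities sum to at most $2/(\lambda T)\le1$. At level $j$, request $M=M_j=\lceil256\kappa^2(j+2)/a_j^2\rceil$ samples, run (2) on them, and compute
$$\hat r=\frac1M\sum_{l=1}^M\big[R_{z_l}(w_t)-R_{z_l}(u_l)\big].$$
Raise an alarm if $\hat r\ge3a_j/4$. If $N$ alarms are raised in total, output
$$U=\lambda T\big(1+8N+8\ln(1/\delta)\big).$$
The expected number of requests is $\sum_j2^jM_j\lesssim\kappa^2/\lambda^2$, which is at most $H$ for large $c$.

**Analysis of one audit.** Let $r_t=R_{\mu_t}(w_t)-\Phi(\mu_t)$, and let $u^*$ minimize $R_{\mu_t}$. Then $\hat r-r_t$ is a martingale average minus the quantity $\frac1M\sum_l(R_{\mu_t}(u_l)-\Phi(\mu_t))$. This quantity is nonnegative. By convexity and (3), it is at most
$$\frac\kappa{\sqrt M}+\frac1M\sum_l\langle\nabla R_{\mu_t-z_l}(u_l),u_l-u^*\rangle .$$
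Both martingales have increments of range at most $2\kappa$. By the Azuma–Hoeffding inequality, with probability at least $1-3e^{-j-2}\ge1/2$,
$$|\hat r-r_t|\le\kappa/\sqrt M+2\kappa\sqrt{2(j+2)/M}\le a_j/4 .$$

Let $p_t$ be the probability of an alarm in round $t$, given the past and $w_t$. If $r_t\ge\lambda$, some level has $r_t/2<a_j\le r_t$, and so $p_t\ge r_t/(4\lambda T)$. Levels with $a_j>2r_t$ raise an alarm only if the last display fails. Hence
$$\mathrm{Reg}\le\lambda T\Big(1+4\sum_tp_t\Big),\qquad p_t\le\frac{4r_t}{\lambda T}+\sum_{j\ge0}\frac{3\cdot2^je^{-j-2}}T\le\frac{4r_t}{\lambda T}+\frac2T .$$

**Overall bound.** Since $1-p_t/2\le e^{-p_t/2}$, we have $\mathbb E[2^{-N}e^{\sum_tp_t/2}]\le1$. By Markov's inequality, $\sum_tp_t\le2N+2\ln(1/\delta)$ with probability at least $1-\delta$. This proves honesty.

Also, $\mathbb EN\le4\,\mathbb E\,\mathrm{Reg}/(\lambda T)+2$. Therefore
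$$\mathbb EU\le32\,\mathbb E\,\mathrm{Reg}+\lambda T\big(17+8\ln(1/\delta)\big).$$

**Lower bound.** In the problem of Appendix C.2, let the $\theta_t=\pm a$ be independent and uniform, with $a=\frac1{15}\min\{1,\kappa/\sqrt H\}$. Since $w_t$ is independent of $\theta_t$, every round has expected regret $a/2$. The derivation of (13) thus applies.

Under this prior, the first sample of a round is a fair sign given the past. Each extra sample has conditional mean at most $a/\kappa$ in absolute value. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\pi)\le-\tfrac H2\ln(1-a^2/\kappa^2)\le Ha^2/\kappa^2\le1/225 .$$
Pinsker's inequality bounds the total variation by $1/20$, so (14) holds. This proves Theorem 4. ∎

## Appendix E. Technical Lemmas

**Lemma 3.**

(a) *(Pinelis [23].) If the $X_l$ are independent centered vectors in a Hilbert space with $\|X_l\|\le\rho_l$, then $\mathbb P(\|\sum_lX_l\|\ge s)\le2\exp(-s^2/(2\sum_l\rho_l^2))$.*

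(b) *(Maurer [24].) If the $Y_l\ge0$ are independent, then $\mathbb P(\sum_l(Y_l-\mathbb EY_l)\le-s)\le\exp(-s^2/(2\sum_l\mathbb EY_l^2))$.*

**Lemma 4.** *Let $D$ be a power of two, and let $y_i=p_i+\varepsilon_i$, $i\in[D]$, be vectors in a Euclidean space. Suppose that $\mathbb P(\|\sum_i\alpha_i\varepsilon_i\|\ge s)\le2e^{-s^2/2\tau^2}$ for every unit vector $\alpha\in\mathbb R^D$. Then the shrinkage in Step 3 of Algorithm 1 returns vectors $c_i$ with*
$$\mathbb E\sum_i\|c_i-p_i\|^2\lesssim\tau^2+\tau\sqrt D\,P,\qquad P=\sum_i\|p_{i+1}-p_i\| .$$

*Proof.* By Parseval's identity we may add up the errors of the Haar coefficients. The scaling coefficient contributes $O(\tau^2)$.

Consider a detail coefficient $p+\varepsilon$ at level $l$, with threshold $s_l=2\tau\sqrt{l+1}$. Shrinkage moves it by at most $s_l$, and leaves it with norm at most $\|p\|+(\|\varepsilon\|-s_l)_+$. Its error is therefore at most
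$$2\min\{s_l,\|p\|\}+(\|\varepsilon\|-s_l)_+.$$
Integrating the tail bound gives $\mathbb E(\|\varepsilon\|-s_l)_+^2\le4\tau^2e^{-2(l+1)}$. So the expected squared error is at most $8s_l\|p\|+8\tau^2e^{-2(l+1)}$.

The $2^l$ signal coefficients at level $l$ have disjoint supports of length $D2^{-l}$. Their norms thus sum to at most $\frac12\sqrt{D2^{-l}}\,P$. Summing over $l$ proves the claim, because $\sum_l2^{-l/2}\sqrt{l+1}$ and $\sum_l2^le^{-2l}$ both converge. ∎

**Lemma 5 (Zhang, Lu and Zhou [8, Theorem 4]).** *Let $\mathcal W$ contain the origin and have diameter 1. There is a deterministic online algorithm such that, for all vectors $g_t$ with $\|g_t\|\le\kappa$ and all $u_1,\dots,u_T\in\mathcal W$,*
$$\sum_{t=1}^T\langle g_t,w_t-u_t\rangle\lesssim\kappa\sqrt{T\Big(1+\sum_{t=2}^T\|u_t-u_{t-1}\|\Big)} .$$
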